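\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\enorm}[1]{\Vert #1\Vert}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pq}{\mathfrak{q}}
\newcommand{\pf}{\mathfrak{f}}
\newcommand{\pg}{\mathfrak{g}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Products of low-degree polynomials]{Representing polyhedra by products of low-degree polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

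\begin{abstract}
We show that every $n$-dimensional polyhedron can be described by $\lfloor 3n/2\rfloor$ polynomial inequalities whose irreducible factors have degree bounded in terms of $n$ alone, and by $O(n\log n)$ inequalities which split into linear and quadratic factors. With $n$ inequalities, $n\geq2$, no such degree bound exists. For polytopes our polynomials are, like those of Bosse, Gr\"otschel and Henk, products of factors attached to the faces. Within this class the number $\lfloor 3n/2\rfloor$ is best possible, even if the degrees are unrestricted.
\end{abstract}

\maketitle

\section{Introduction}

The theorem of Br\"ocker and Scheiderer (see \cite{BCR}) says that $n(n+1)/2$ polynomial inequalities suffice for every basic closed semi-algebraic set in $\R^n$. For polyhedra much more is known. Bernig \cite{Bernig} described every convex polygon by two polynomials, and Gr\"otschel and Henk \cite{GH} proved that an $n$-dimensional polytope needs at least $n$. Bosse, Gr\"otschel and Henk \cite{BGH} reached $2n-1$ and conjectured that $n$ is the truth. After the cases of simple polytopes and of dimension three had been settled by Averkov and Henk \cite{AH1,AH2}, the conjecture was proved by Averkov and Br\"ocker \cite{AB}.

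Every facet contributes a linear factor to one of the polynomials, so their degrees cannot be bounded in terms of $n$. This says nothing, however, about the degrees of their factors. The method of \cite{BGH} attaches polynomials to the faces and multiplies them, and it suggests two questions. Can a polytope be described by a bounded number of products of polynomials of bounded degree, both bounds depending only on the dimension? And how many products does the method really need?

The non-linear factors in \cite{BGH} approximate whole face cones, and their degrees depend on the number of facets and on metric data. The construction in \cite{AB} gives no degree bounds. Closest to the first question is a result of Averkov and Bey \cite{ABey}, which improves on work of Henk and Matzke: if all factors are affine functions vanishing on edges, then an $m$-gon needs about $\log_2 m$ products in the worst case. Here we show that the dependence on $m$ disappears, in every dimension, once quadratic factors are admitted. We also answer the second question exactly.

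We need some notation. For polynomials $\pp_1,\dots,\pp_l$ on $\R^n$ let
\[
\cP(\pp_1,\dots,\pp_l):=\{x\in\R^n:\pp_1(x)\geq0,\dots,\pp_l(x)\geq0\};
\]
we say that they \emph{represent} this set. A homogeneous polynomial is called a \emph{form}. Cones have their apex at the origin, and $\lin F$ and $\aff F$ are the linear and the affine hull of $F$. The \emph{cone over} a polytope $P\subset\R^n$ is the cone in $\R^{n+1}$ generated by $P\times\{1\}$.

\begin{definition}\label{def:face}
Let $C$ be a full-dimensional pointed polyhedral cone and let $F\neq C$ be a face, possibly the apex. A \emph{face factor} at $F$ is a form of positive degree which is invariant under translations by $\lin F$ and positive on $C\setminus F$. A \emph{face product} is a finite product of face factors, taken at arbitrary faces. The face factors and face products of an $n$-dimensional polytope $P\subset\R^n$ are obtained from those of the cone over $P$ by setting $x_{n+1}=1$.
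\end{definition}

A face factor at $F$ vanishes on $\lin F$. The $2n-2$ polynomials for cones and the $2n-1$ polynomials for polytopes in \cite{BGH} are face products. In the following, $D(n)$ is a number depending only on $n$.

\begin{theorem}\label{thm:cones}
Every $n$-dimensional pointed polyhedral cone in $\R^n$ can be represented by $\lfloor(3n-1)/2\rfloor$ face products with factors of degree at most $D(n)$. For every $n\geq1$ there is such a cone which cannot be represented by fewer face products, whatever the degrees.
\end{theorem}

\begin{theorem}\label{thm:polytopes}
Every $n$-dimensional polytope in $\R^n$ can be represented by $\lfloor3n/2\rfloor$ face products with factors of degree at most $D(n)$. For every $n\geq1$ there is such a polytope which cannot be represented by fewer face products, whatever the degrees.
\end{theorem}

At the cost of a logarithm, the degree of the factors can be lowered to two. Let
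\[
L(n):=\lceil 2+15\ln(12n+4)\rceil .
\]

\begin{theorem}\label{thm:quadrics}
Every $n$-dimensional polytope in $\R^n$ can be represented by fewer than $(n+1)L(n)$ face products with only linear and quadratic factors.
\end{theorem}

The same proofs cover unbounded polyhedra.

\begin{corollary}\label{cor:polyhedra}
Every $n$-dimensional polyhedron in $\R^n$ can be represented by $\lfloor3n/2\rfloor$ products of polynomials of degree at most $D(n)$, and by fewer than $(n+1)L(n)$ products of polynomials of degree at most two.
\end{corollary}

Our proofs use random choices, and the number of factors depends on the shape of the polyhedron. The lower bounds above concern face products only. Without any assumption on the structure of the factors, we can still show that the theorem of Averkov and Br\"ocker has no refinement of this kind.

\begin{proposition}\label{prop:n}
For all $n\geq2$ and $D\geq1$ there is an $n$-dimensional polytope in $\R^n$ such that in each of its representations by $n$ polynomials some irreducible factor has degree greater than $D$.
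\end{proposition}

Thus for $n=2,3$ the number $\lfloor3n/2\rfloor=n+1$ is optimal among all representations with factors of bounded degree.

In Section 2 we remove unwanted solutions of a system of inequalities without adding a new inequality. This is done by multiplying the given polynomials with factors which are negative only on very small sets. In Section 3 we apply this to the face cones, from the facets down to the apex, and obtain the upper bounds. Section 4 contains the lower bounds, and Section 5 lists what remains open.

\section{Correcting signs}

Throughout this section $Y$ is a real projective space of dimension at most $n$. A form of even degree has a well-defined sign at each point of $Y$. We are given a projective subspace $X\subset Y$ of dimension $k$, an open set $O\subset Y$, forms $\pp_1,\dots,\pp_N$ of even degree, each written as a product of forms, and a set $J\subset\{1,\dots,N\}$. We assume the following.
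\begin{enumerate}
\item[(A)] The set $K:=\{x\in X\cap O:\pp_i(x)\geq0,\ 1\leq i\leq N\}$ is compact.
\item[(B)] At each $x\in X\cap O$, those factors of the $\pp_j$, $j\in J$, which vanish at $x$ have linearly independent differentials along $X$. Here factors are counted with repetition.
\end{enumerate}
Let $Z_j$ be the zero set of $\pp_j$ in $X$. By (B), a point of $X\cap O$ lies in at most $k$ of the sets $Z_j$, $j\in J$.

A \emph{correction} is a finite list of forms of even degree, each positive on $Y\setminus O$ and each carrying an index from $J$, such that $K$ becomes empty when every $\pp_j$ is multiplied by the forms of index $j$.

A correction remains one under small perturbations of its coefficients. To see this, take a compact neighbourhood $M\subset O$ of $K$ and of the sets where the new forms are non-positive. What is required is that the new forms are positive on the closure of $Y\setminus M$, and that one of the new products is negative at each point of $X\cap M$. Both conditions are open.

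Fix a Euclidean structure on the vector space underlying $Y$. For a unit vector $a$ and small $\eps>0$, the quadratic form
\begin{equation}\label{eq:cap}
\pq_{a,\eps}(x):=\cos^2(\eps)\,\enorm{x}^2-(a\cdot x)^2
\end{equation}
is negative on the open ball of angular radius $\eps$ about the point $a$ of $Y$, and positive outside the closed ball. If $k=0$ and $J\neq\emptyset$, at most one such form is needed for a correction. In the proofs below we may therefore assume $k\geq1$ and $K\neq\emptyset$.

We shall use the local lemma of Erd\H{o}s and Lov\'asz \cite{EL}: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta\geq1$ of the others, and if $4p\Delta\leq1$, then with positive probability none of them occurs. For an earlier application to coverings of space see \cite{FK}. We also need a uniform version of Weierstrass' theorem.

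\begin{lemma}\label{lem:approx}
Let $0<\eta<1$, and let $Q$ be a non-empty subset of the unit ball of $\R^d$. There is a polynomial with positive definite leading form, of degree bounded in terms of $d$ and $\eta$, which is negative on $Q$ and positive at all points of distance at least $\eta$ from $Q$.
\end{lemma}

\begin{proof}
Fix a finite subset $S$ of the unit ball such that every point of the ball is within $\eta/4$ of $S$. For each non-empty $S'\subset S$ choose a polynomial $\pg$ which differs from $\dist(y,S')-\eta/2$ by at most $\eta/8$ for $\enorm{y}\leq3$. Add $(\enorm{y}^2/4)^s$, where $2s>\deg\pg$ is so large that this term is less than $\eta/8$ for $\enorm{y}\leq1$ and greater than $|\pg(y)|$ for $\enorm{y}\geq3$. This gives finitely many polynomials. The one belonging to $S'=\{y\in S:\dist(y,Q)\leq\eta/4\}$ has the required signs.
\end{proof}

A compact $k$-dimensional space can be covered by $k+1$ families of small sets such that the members of each family are disjoint (cf.~\cite{Ostrand}). In the next lemma we need such a covering in which the $j$-th family avoids $Z_j$ and all gaps are comparable to the size of the sets. We obtain it from balls of random radii, a familiar device for partitioning metric spaces (cf.~\cite{Bartal}).

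\begin{lemma}\label{lem:tight}
If $|J|\geq k+1$, then there is a correction by forms of degree at most $D(n)$, where $D(n)$ depends only on $n$.
\end{lemma}

\begin{proof}
We may assume $|J|=k+1$. By $\gamma_1,\gamma_2,\dots$ we denote positive constants depending only on $n$. The zero sets in $X$ of the factors of the $\pp_j$, $j\in J$, will be called walls.

First we adapt the metric to the walls. By (B), $K$ is covered by smooth charts of $X$ such that the walls meeting a chart are distinct coordinate hyperplanes in it. Take the standard inner products on the cotangent spaces of these charts and any smooth inner product over $X\setminus K$, and glue them by a partition of unity. In the resulting Riemannian metric the normals of the walls through any point of $K$ are pairwise orthogonal. Let $\dist$ and $B(x,r)$ denote its distance and its open balls.

Each $x_0\in K$ has a neighbourhood $U$ in $X$ with two coordinate maps $\varphi$ and $\psi$ whose differentials at $x_0$ are isometries. The map $\varphi$ sends the walls meeting $U$ into distinct coordinate hyperplanes. The map $\psi$ is the restriction of an affine chart of $Y$, also called $\psi$, in which $X$ is a coordinate subspace. We shrink $U$ so that both maps are bi-Lipschitz with constant $2$ and $U$ has compact closure in the affine chart. Fix finitely many such $U$ covering $K$. Choose $\eps>0$ so small that each ball $B(x,20\eps)$, $x\in K$, lies in one of them, and that all points of $Y$ within $\psi$-distance $\eps$ of $K\cap U$ belong to $O$.

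Let $T$ be a maximal subset of $K$ with mutual distances at least $\eps$. Comparing volumes, we see that each $t\in T$ has at most $\gamma_1$ points of $T$ within distance $10\eps$. Choose radii $r_{t,j}$, $t\in T$, $j\in J$, independently and uniformly in $[2\eps,3\eps]$, and consider the $1$-Lipschitz functions
\[
u_j(x):=\min\Big\{\dist(x,Z_j),\ \min_{t\in T}|\dist(x,t)-r_{t,j}|\Big\}.
\]
We claim that, for some $\delta\in(0,1/2]$ depending only on $n$, the radii can be chosen such that
\begin{equation}\label{eq:gap}
\max_{j\in J}u_j(x)\geq\delta\eps\quad\text{for all }x\in K.
\end{equation}

Let $E_t$ be the event that \eqref{eq:gap} fails at some $x\in K\cap B(t,\eps)$. In this event the set
\[
S_t:=\{y\in B(t,2\eps):u_j(y)<2\delta\eps\text{ for all }j\in J\}
\]
contains $B(x,\delta\eps)$, so its volume is at least $\gamma_2\delta^k\eps^k$. To estimate the expected volume, let $I(y):=\{j\in J:\dist(y,Z_j)<2\delta\eps\}$. If $y\in B(t,2\eps)$ and $|I(y)|=s$, then $s$ coordinates of $\varphi(y)$ have absolute value less than $4\delta\eps$. Hence these points have total volume at most $\gamma_3\delta^s\eps^k$. For $j\notin I(y)$, the events $u_j(y)<2\delta\eps$ are independent and have probability at most $4\gamma_1\delta$ each. So the expected volume of $S_t$ is at most
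\[
\sum_{s=0}^k\gamma_3\delta^s\eps^k(4\gamma_1\delta)^{k+1-s}\leq\gamma_4\delta^{k+1}\eps^k,
\]
and $E_t$ has probability at most $\gamma_4\delta/\gamma_2$. The event $E_t$ involves only radii $r_{t',j}$ with $\dist(t,t')\leq5\eps$, so it is mutually independent of all but at most $\gamma_1$ of the others. For small $\delta$ the local lemma gives \eqref{eq:gap}.

Fix such radii, order $T$ linearly, and set
\begin{align*}
\Omega_{t,j}&:=\{x\in B(t,r_{t,j}):\pp_j(x)>0,\ \dist(x,t')>r_{t',j}\text{ for all }t'<t\},\\
Q_{t,j}&:=\{x\in K:B(x,\delta\eps)\subset\Omega_{t,j}\}.
\end{align*}
For fixed $j$ the sets $\Omega_{t,j}$ are disjoint. The sets $Q_{t,j}$ cover $K$. Indeed, for $x\in K$ take $j$ with $u_j(x)\geq\delta\eps$. Then $\pp_j$ is positive on $B(x,\delta\eps)$, and $x\in Q_{t,j}$ for the first $t$ with $\dist(x,t)<r_{t,j}$.

In a chart $\psi$ belonging to $B(t,20\eps)$, the set $Q_{t,j}$ lies in a ball of radius $6\eps$. Its $(\delta\eps/4)$-neighbourhood in the affine chart of $Y$ lies in $O$ and meets $X$ only within $\Omega_{t,j}$. For each non-empty $Q_{t,j}$ we rescale, apply Lemma \ref{lem:approx} with $\eta=\delta/24$, and homogenise. We get a form of even degree, bounded in terms of $n$, which is negative on $Q_{t,j}$ and positive on $(Y\setminus O)\cup(X\setminus\Omega_{t,j})$. We give it the index $j$. After multiplication, $\pp_j$ is negative on all the sets $Q_{t,j}$, and it is still negative at all points of $X$ where it was negative before.
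\end{proof}

We take $D(n)\geq2$ and non-decreasing in $n$. With quadratic forms we allow the negative sets of the same index to overlap, and control the parity instead.

\begin{lemma}\label{lem:quadratic}
If $|J|\geq(k+1)L(n)-1$, then there is a correction by quadratic forms.
\end{lemma}

\begin{proof}
Here we use the angular metric. Choose compact sets $W,W'\subset X\cap O$ such that, relative to $X$, $W$ is a neighbourhood of $K$ and $W'$ is one of $W$. The compact set $R:=W'\setminus\operatorname{int}_XW$ is covered by the open sets $\{\pp_i<0\}$, $1\leq i\leq N$. Its covering dimension is at most $k$ (see \cite{Engelking}). Hence it is covered by compact sets $A_i\subset R\cap\{\pp_i<0\}$ such that no point lies in more than $k+1$ of them.

By compactness we can choose $0<\eps<1/4$ with the following property. Every closed ball in $Y$ of radius $3\eps$ centred in $W$ lies in $O$, meets $X$ only within $W'$, and meets at most $k+1$ of the $A_i$ and at most $k$ of the $Z_j$, $j\in J$. Call $j\in J$ \emph{free} at $t\in W$ if this ball about $t$ meets neither $A_j$ nor $Z_j$. The number of free indices is at least
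\begin{equation}\label{eq:free}
|J|-(2k+1)\geq15(k+1)\ln(12n+4).
\end{equation}

Let $v(r)$ be the volume of a ball of radius $r$ in $X$; the quotient $v(r)/r^k$ is non-increasing. For each $j\in J$ take an independent Poisson point process $\Lambda_j$ on $X$ of intensity $1/v(\eps)$. Put $\delta:=1/(2k)$, and let $T$ be a maximal subset of $W$ with mutual distances at least $\delta\eps$.

Let $j$ be free at $t\in T$, and consider the points of $\Lambda_j$ at distance at most $(1+\delta)\eps$ from $t$. We call $j$ \emph{good} at $t$ if either $\pp_j(t)<0$ and there is no such point, or $\pp_j(t)>0$ and there is exactly one, its distance from $t$ being less than $(1-\delta)\eps$. Since
\[
\frac{v((1+\delta)\eps)}{v(\eps)}\leq(1+\delta)^k<2,\qquad
\frac{v((1-\delta)\eps)}{v(\eps)}\geq(1-\delta)^k\geq\frac12,
\]
a free index is good with probability at least $e^{-2}/2>1/15$. By \eqref{eq:free}, the event that no index is good at $t$ has probability at most $(12n+4)^{-(k+1)}$. It is mutually independent of the corresponding events at distance greater than $3\eps$. By comparing volumes, at most $(6/\delta+1)^k=(12k+1)^k$ points of $T$ lie within $3\eps$ of $t$. So the local lemma yields finite sets $\Lambda_j$ for which every $t\in T$ has a good index.

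For each $a\in\Lambda_j$ whose closed $\eps$-ball meets $W$ and misses $A_j$, we take the form $\pq_{a,\eps}$ from \eqref{eq:cap} and give it the index $j$. These forms are positive on $Y\setminus O$. We check that some new product is negative at each $x\in X\cap O$. If $x\notin W'$, then $x\notin K$ and no sign has changed at $x$. If $x\in A_i$, then $\pp_i$ remains negative at $x$. Finally, if $x\in W$, choose $t\in T$ within $\delta\eps$ of $x$ and a good index $j$ at $t$. Then $\pp_j(x)$ has the sign of $\pp_j(t)$. If this is negative, all new factors of index $j$ are positive at $x$. If it is positive, the single point of $\Lambda_j$ near $t$ has been used, because its $\eps$-ball contains $t$ and $j$ is free. Its form is negative at $x$, and all other new factors of index $j$ are positive there.
\end{proof}

\section{Multiplying face factors}

Let $C\subset\R^d$ be a $d$-dimensional pointed polyhedral cone, $1\leq d\leq n+1$. For a face $F$ let $c(F)$ be its codimension, let $V_F:=\R^d/\lin F$, and let $C_F$ be the image of $C$ in $V_F$. This is a pointed cone of dimension $c(F)$ whose faces correspond to the faces $G\supset F$ of $C$. The face factors at $F$ are the forms of positive degree on $V_F$ which are positive on $C_F\setminus\{0\}$. Those of a given degree form an open set.

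As in \cite{BGH}, we work with the face cones and multiply factors belonging to different faces. As in \cite{GH,AB}, we first obtain a description near the polyhedron and then remove the remaining solutions. For the second step we have to ensure condition (B).

Let $\cL$ be the finite set of all intersections of subspaces $\lin G$, where $G$ runs through the faces of $C$, including $C$ itself. We call $\lin F$ the \emph{centre} of a face factor at $F$. A finite list of face factors is in \emph{general position} if the following holds for all $X\in\cL$ and $x\in X$: the factors which vanish at $x$, but whose centres do not contain $x$, have linearly independent differentials at $x$ along $X$.

\begin{lemma}\label{lem:generic}
A list in general position stays in general position after adding almost any face factor of a prescribed degree at a prescribed face $F$.
\end{lemma}

\begin{proof}
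Fix $X\in\cL$ and a sublist. Let $M$ be the set of common zeros of this sublist in $X\setminus\lin F$ which lie in none of its centres. By assumption $M$ is a manifold, and its tangent spaces are cut out of $X$ by the differentials of the sublist. Let $\pq$ run through the forms of the prescribed degree on $V_F$. The map $(x,\pq)\mapsto\pq(x)$, $x\in M$, is a submersion, since $x\notin\lin F$. By the parametric form of Sard's theorem \cite[Chapter 2, \S3]{GP}, zero is a regular value of $\pq|_M$ for almost all $\pq$. There are only finitely many sets $M$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $N_0:=0$, and for $c\geq1$ let either
\[
{\rm i)}\ \ N_c:=\lfloor(3c-1)/2\rfloor\qquad\text{or}\qquad{\rm ii)}\ \ N_c:=c\,L(n).
\]
Then $C\cup(-C)$ can be represented by $N_d-1$ face products of $C$. Their factors have degree at most $D(n)$ in case {\rm i)} and at most two in case {\rm ii)}.
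\end{proposition}

\begin{proof}
We treat the faces $F\neq C$ in order of increasing codimension $c=c(F)$. To $F$ we attach finitely many face factors at $F$, each carrying an index in $\{1,\dots,N_c\}$. Let $\PP_{F,i}$ be the product of all factors of index $i$ attached to faces $G\supset F$; it is a form on $V_F$. We shall arrange that
\begin{equation}\label{eq:induction}
\cP(\PP_{F,1},\dots,\PP_{F,N_c-1})=C_F\cup(-C_F),\qquad
\cP(\PP_{F,1},\dots,\PP_{F,N_c})=C_F.
\end{equation}
For $F=\{0\}$ this proves the proposition. All conditions on newly chosen factors will be open. By Lemma \ref{lem:generic} we can therefore keep the list of all factors in general position, perturbing the new ones one at a time.

Suppose that all faces of codimension less than $c$ have been treated. For $i<N_c$ let $\pp_i$ be the product of the factors of index $i$ attached to faces $G\supsetneq F$. If its degree is odd, we multiply it by a linear face factor at $F$. We now multiply the $\pp_i$ by further face factors at $F$, of even degree, and always write $\pp_i$ for the current product. Let $Y$ be the projective space of $V_F$, let $\Pi\subset Y$ be the image of $C_F\setminus\{0\}$, and let
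\[
S:=\{y\in Y\setminus\Pi:\pp_i(y)\geq0\text{ for all }i<N_c\}.
\]
Our aim is to make $S$ empty.

At every stage $S$ is compact. To see this, let $x\in C_F\setminus\{0\}$, and let $G\supsetneq F$ correspond to the face of $C_F$ which has $x$ in its relative interior. In the $\pp_i$, all factors attached to faces not containing $G$ are positive at $x$. If $G=C$, then $x$ is an interior point. Otherwise, near $x$, the form $\pp_i$ has the sign of $\PP_{G,i}$ for $i\leq N_{c(G)}$ and is positive for the other $i$. By \eqref{eq:induction} for $G$, the solution set near $x$ is the preimage of $C_G$, which near $x$ coincides with $C_F$. Hence $S$ misses a neighbourhood of $\Pi$, and so it is closed.

We go through the spaces $X\in\cL$ with $X\supsetneq\lin F$ in order of non-decreasing dimension. Write $\overline X\subset Y$ for the corresponding projective subspace. Assume that $S$ misses all the earlier subspaces but meets $\overline X$, and put
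\[
O:=Y\setminus\Big(\Pi\cup\bigcup\{\overline{X'}:X'\in\cL,\ X'\supsetneq\lin F,\ X'\not\supset X\}\Big).
\]
For each $X'$ in this union, $\overline X\cap\overline{X'}$ is empty or an earlier subspace. Thus $S\cap\overline X\subset O$, and condition (A) holds for $\overline X$ and $O$, with $K=S\cap\overline X$.

Let $c'$ be the largest codimension of a face $G$ with $X\subset\lin G$, and set
\[
J:=\{i:N_{c'}<i<N_c\}.
\]
Then $k:=\dim\overline X\leq c-c'-1$. A factor whose centre contains $X$ has index at most $N_{c'}$. So the centres of the factors of the $\pp_j$, $j\in J$, do not contain $X$, and their images in $Y$ miss $O$. General position now gives (B). Indeed, at a representative $x$ of a point of $\overline X\cap O$, the differentials in question vanish on $\lin F$ and, by Euler's identity, on $x$. They therefore remain independent on the tangent space of $\overline X$.

It remains to check that $J$ is large enough. We have $c-c'\geq2$, since otherwise $X=\lin G$ for a face $G$ of codimension $c-1$, and $\overline X$ is a point of $\Pi$. In case ii),
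\[
|J|=(c-c')L(n)-1\geq(k+1)L(n)-1,
\]
so Lemma \ref{lem:quadratic} applies. In case i) we have $c\geq3$, because for $c=2$ the only form $\pp_1$ is the product of the two facet forms of $C_F$, and $S$ is empty from the start. Since $N_3=4$, since $N_{s+2}-N_s=3$ for $s\geq1$, and since the sequence is strictly increasing, we get
\[
|J|=N_c-N_{c'}-1\geq c-c'\geq k+1,
\]
so Lemma \ref{lem:tight} applies.

In both cases we obtain a correction. Its forms are positive on $\Pi$, so they are face factors at $F$. They are also positive on all earlier subspaces, as none of these contains $\overline X$. After multiplication, $S$ misses $\overline X$ and all earlier subspaces.

The last subspace is $Y$ itself, so in the end $S=\emptyset$. This is the first equation in \eqref{eq:induction}. Finally we attach to $F$ one linear face factor with index $N_c$. It equals $\PP_{F,N_c}$ and is negative on $-C_F\setminus\{0\}$, which gives the second equation.
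\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:cones}--\ref{thm:quadrics} and of Corollary \ref{cor:polyhedra}]
For a cone $C\subset\R^n$ we use case i) of Proposition \ref{prop:main} and add a linear face factor at the apex. This gives $N_n=\lfloor(3n-1)/2\rfloor$ face products.

For a polytope $P\subset\R^n$ we apply the proposition to the cone $C$ over $P$. The hyperplane $x_{n+1}=1$ misses $-C$. So $P$ is represented by $N_{n+1}-1$ face products, and this number is $\lfloor3n/2\rfloor$ in case i) and $(n+1)L(n)-1$ in case ii).

The same argument applies to a polyhedron $P$ without lines, with $C$ the closure of the cone generated by $P\times\{1\}$. Any other polyhedron is, in suitable coordinates, the product of a linear space and a polyhedron of smaller dimension without lines.
\end{proof}

\section{Counting polynomials along edges}

The increments $N_{c+2}-N_c=3$ are forced. We show this with polytopes having many edges in one plane, each with a difficult face cone.

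We define $n$-dimensional polytopes $P_n\subset\R^n$ with the origin in their interior, and write $C_n$ for the cone over $P_n$. Let $P_0:=\{0\}$ and $P_1:=[-1,1]$. For $n\geq2$ let
\[
M=\{x\in\R^2:\ell_j(x)\geq0,\ 1\leq j\leq12n+1\}
\]
be a regular $(12n+1)$-gon centred at the origin, with the affine functions $\ell_j$ in cyclic order, and put
\[
P_n:=\{(x,y)\in\R^2\times\R^{n-2}:(y,\ell_j(x))\in C_{n-2},\ 1\leq j\leq12n+1\}.
\]
The plane $A:=\R^2\times\{0\}$ meets the interior of $P_n$, and $P_n\cap A=M\times\{0\}$. The set $E_j:=P_n\cap\{\ell_j=0\}$ is an edge both of this polygon and of $P_n$. Near a relative interior point of $E_j$ only the condition $(y,\ell_j(x))\in C_{n-2}$ is active. So the face cone of $C_n$ at the face generated by $E_j$ is linearly isomorphic to $C_{n-2}$.

We call the $4n$ edges $E_3,E_6,\dots,E_{12n}$ \emph{marked}. No two of them are parallel. A proper face of $P_n$ meets $A$ in a proper face of the polygon, and hence it meets at most one marked edge.

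\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:cones} and \ref{thm:polytopes}]
We show by induction that $C_n$ needs at least $\lfloor3n/2\rfloor+1$ face products, and that $P_n$ needs at least $\lfloor3n/2\rfloor$. Since $\dim C_n=n+1$, these are the stated bounds. They are clear for $n=0,1$; note that a single form cannot represent a pointed two-dimensional cone.

Let $n\geq2$, and identify $\R^n$ with the hyperplane $x_{n+1}=1$. Suppose that face products $\pp_1,\dots,\pp_N$ represent $C_n$ with $N\leq\lfloor3n/2\rfloor$, or represent $P_n$ with $N\leq\lfloor3n/2\rfloor-1$.

Let $E$ be a marked edge. Factors at faces not containing $E$ are positive on its relative interior. If we delete them, we are left with face products of the face cone at $E$. These represent that cone near the origin and hence, by homogeneity, everywhere. By induction, at least $\lfloor3(n-2)/2\rfloor+1=\lfloor3n/2\rfloor-2$ of the $\pp_i$ have a factor at a face containing $E$, and so vanish on $\lin E$. At most two polynomials remain in the case of the cone, and at most one in the case of the polytope. We claim that there is an index $b=b(E)$ with the following property.
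\begin{enumerate}
\item[$(*)$] On the line $\aff E$, the polynomial $\pp_b$ has no zero outside $E$, and it changes sign at an endpoint of $E$.
\end{enumerate}

For the polytope, the one remaining polynomial is positive in the relative interior of $E$ and negative on $\aff E\setminus E$, and $(*)$ follows.

For the cone, the remaining forms $\pf,\pg$ represent the pointed cone $\widehat E$ generated by $E$ in the plane $\lin E$. If there is only one form, we take the constant $1$ as the other. They cannot both have even degree, so let $\pf$ be odd. For $z\in\aff E\setminus E$, neither $z$ nor $-z$ lies in $\widehat E$, and $\pf$ is non-negative at one of these points. Hence $\pg$ is negative at one of them. If $\pg$ is even, it is thus negative on $\aff E\setminus E$ and satisfies $(*)$. If $\pg$ is odd, then by symmetry neither $\pf$ nor $\pg$ vanishes on $\aff E\setminus E$. One of them is negative just beyond an endpoint of $E$, and it satisfies $(*)$.

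Since $4n>2N$, three marked edges $E,E',E''$ have the same index $b$. Some face factor $\pq$ of $\pp_b$ changes sign along $\aff E$ at an endpoint $u$ of $E$. The face of $\pq$ contains $u$, so $\pq(u+sz)=s^{\deg\pq}\,\pq(z)$ for all $z\in\R^{n+1}$ and $s\in\R$. Therefore $\deg\pq$ is odd, and $\pq$ vanishes on some line through $u$ in the plane $A$. This line is not parallel to both $E'$ and $E''$; say it meets $\aff E'$ in a point $w$. The face of $\pq$ meets $E$ and hence misses $E'$, so $\pq$ is positive on $E'$. Thus $w\in\aff E'\setminus E'$ and $\pp_b(w)=0$, which contradicts $(*)$ for $E'$.
\end{proof}

For arbitrary polynomials we use two known facts. In every representation of an $n$-dimensional polytope, at least $n-k$ of the polynomials vanish on the affine hull of a given $k$-face \cite[Proposition 2.1]{GH}. If two polynomials represent a convex polygon with at least seven edges, then one of them vanishes on all the edge lines \cite[Corollary 1.6]{Averkov}.

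\begin{proof}[Proof of Proposition \ref{prop:n}]
Let $m\geq\max\{7,\binom{D+2}{2}\}$. By a small generic perturbation of the regular $m$-gon we get a convex $m$-gon $Q$ whose vertices do not all lie on a curve of degree at most $D$. Let $R$ be the union of the edge lines of $Q$ with $Q$ removed. It consists of $2m$ open rays. The forward extension of the $j$-th edge meets the backward extensions of the edges $j+2$ and $j+3$, so $R$ is connected.

Suppose that $n$ polynomials represent $Q\times[0,1]^{n-2}$, and restrict them to the plane of the face $Q\times\{0\}$. By the two facts above, all but one of them vanish on $R$. The remaining restriction $\pg$ is negative on $R$ and non-negative on $Q$. As $R$ is connected, we can write $\pg=-\prod_\alpha\pg_\alpha^{k_\alpha}$ with pairwise non-proportional irreducible polynomials $\pg_\alpha$ which are positive on $R$.

At an interior point of $Q$ where $\pg>0$, some $\pg_\alpha$ with odd $k_\alpha$ is negative. If $\pg_\alpha$ also took a positive value in $Q$, it would have infinitely many zeros in the interior of $Q$. By B\'ezout's theorem, one of them would be a regular zero at which no other factor vanishes, and $\pg$ would change sign there. Hence $\pg_\alpha\leq0$ on $Q$. The vertices of $Q$ lie in the closure of $R$, so $\pg_\alpha$ vanishes at all of them, and $\deg\pg_\alpha>D$. Finally, $\pg_\alpha$ divides the non-zero restriction of an irreducible factor of the original polynomial, and this factor also has degree greater than $D$.
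\end{proof}

\section{Outlook}

If the irreducible factors must have degree bounded in terms of $n$ but are otherwise arbitrary, then for $n\geq2$ the number of polynomials needed for $n$-dimensional polytopes lies between $n+1$ and $\lfloor3n/2\rfloor$. The first open case is $n=4$, where it is $5$ or $6$. By Theorem \ref{thm:polytopes}, any improvement of the upper bound has to leave the class of face products. For quadratic factors we do not know whether the logarithm in Theorem \ref{thm:quadrics} is needed; it enters only through Lemma \ref{lem:quadratic}.

Finally, one may ask whether linear factors alone suffice. Our corrections rely on factors which are negative only on a small set, and a linear polynomial never has this property. The lower bound of \cite{ABey}, on the other hand, does not allow auxiliary lines. So we do not know, even for polygons, whether a bounded number of products of linear polynomials is enough.

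\end{document}
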